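# Convergence of Stochastic EM for the Heavy-Tailed AR Model with Missing Data: Stability and a Sharp Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kumar and Palomar fit the Student's $t$ AR(1) model to incomplete data by a stochastic approximation EM (SAEM) algorithm coupled with a Gibbs sampler. Their convergence theorem assumes bounded estimates, more than two degrees of freedom, and a Markov chain confined to a compact set. The actual chain violates the last assumption. In this paper we analyze the algorithm as it is run. Under a counting condition on the data, the regression coefficients and the scale are proved to remain bounded. The estimates converge almost surely to a single stationary point of the likelihood when the degrees of freedom are bounded and exceed $2-1/b$ in the limit, where $b$ is the length of the longest missing block. For $b\ge2$ this threshold is sharp: below it, the algorithm can converge with positive probability to a point where the gradient is not zero.

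**Index Terms.** AR model, heavy tails, missing values, SAEM, Markov chain Monte Carlo, stability, convergence analysis.

## I. Introduction

Time series in finance and signal processing often contain both outliers and gaps. An autoregressive (AR) model with Student's $t$ innovations accommodates the outliers, but the gaps turn its likelihood into an intractable integral. Liu, Kumar and Palomar [1] proposed to maximize this likelihood by the stochastic approximation EM algorithm [2] combined with Markov chain Monte Carlo (SAEM-MCMC) [3]. Related methods have since been developed for vector autoregressions [4] and censored series [5].

Theorem 1 of [1] states that the distance from the estimates to the set of stationary points tends to zero. It assumes that the estimates stay in a bounded set with degrees of freedom $\nu>2$, and that the Markov chain stays in a compact set. The authors note that the chain is in fact unbounded. To our knowledge, no stronger guarantee has been published for this algorithm.

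We improve that theorem in four ways, for the step sizes recommended in [1].

1. No assumption is made on the Markov chain or on the sufficient statistics.
2. Boundedness of the intercept, the AR coefficient and the scale is proved under a checkable condition on the data. For known $\nu$, no assumption on the trajectory remains.
3. The estimates converge to a single point.
4. The condition $\nu>2$ becomes $\nu>2-1/b$, and this threshold cannot be lowered when $b\geq2$.

Section II formulates the problem and Section III recalls the algorithm. Section IV discusses earlier convergence theory and states the results, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

Consider the model
$$y_t=\mu+\varphi y_{t-1}+\sigma\varepsilon_t,\qquad t=2,\dots,T,$$
where the $\varepsilon_t$ are independent with the standard Student's $t$ density $f_\nu$. The parameter $\theta=(\mu,\varphi,\sigma,\nu)$ lies in $\Theta=\mathbb R^2\times(0,\infty)^2$. In [1], $\mu$ and $\varphi$ are called $\varphi_0$ and $\varphi_1$.

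The samples $y_1$ and $y_T$ are observed. There are $m\ge1$ missing samples $\mathbf y_{\mathsf m}$. They form blocks of consecutive indices, and the longest block has length $b$.

We call the pair $(y_{t-1},y_t)$ *row $t$*, so there are $n=T-1$ rows. A row is *complete* if both entries are observed. We assume that the number $n_c$ of complete rows is at least one. Let $n_0$ be the largest number of complete rows on one line in the plane, counted with multiplicity, and put
$$\nu_{\mathsf d}=\frac{n}{n_c-n_0}-1,$$
with $\nu_{\mathsf d}=\infty$ if $n_c=n_0$.

Write $\beta=(\mu,\varphi)^\top$, $x_t=(1,y_{t-1})^\top$, and
$$u_t=(y_t-\beta^\top x_t)/\sigma,\qquad U_t=(\nu+u_t^2)^{1/2}.$$
The observed data log-likelihood is
$$l(\theta)=\log\int\prod_{t=2}^T\sigma^{-1}f_\nu(u_t)\,d\mathbf y_{\mathsf m}.$$
Its restriction $l_0(\mu,\sigma,\nu)=l(\mu,0,\sigma,\nu)$ is the i.i.d. Student's $t$ log-likelihood of the $n-m$ observed samples with $t\ge2$.

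The parameter $\nu$ may be known or estimated. If it is known, its update and all derivatives with respect to it are omitted.

## III. SAEM-MCMC for the Student's $t$ AR Model

We restate Algorithm 1 of [1]. Its recommended step sizes equal one during a finite burn-in and then equal $1,\frac12,\frac13,\dots$. The burn-in only changes the initial values, so we number the iterations to make the $j$-th step size $1/j$.

### A. E step

The algorithm runs $L\ge1$ chains. At step $j$, each chain makes one Gibbs move with parameter $\theta_j$:

- Compute the $U_t$ from the current imputation, draw independent $G_t\sim\chi^2_{\nu_j+1}$, and set $\tau_t=G_t/U_t^2$.
- Draw a new $\mathbf y_{\mathsf m}$ from the Gaussian density proportional to $\exp(-\frac12\sum_t\tau_tu_t^2)$.

Let $Z_j$ collect the new weights and imputations. For fixed $\theta$, the invariant law $\pi_\theta$ consists of $L$ independent copies of the conditional law of $(\boldsymbol\tau,\mathbf y_{\mathsf m})$ given the data. Under $\pi_\theta$, the variables $\tau_tU_t^2$ are $\chi^2_{\nu+1}$ and independent of $\mathbf y_{\mathsf m}$.

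For a quantity $f_t$ attached to the rows, $\langle f\rangle_j$ denotes the average over the chains of $\sum_t\tau_tf_t$, evaluated at $Z_j$ and $\theta_j$.

### B. M step

The estimate $\beta_{k+1}$ minimizes $\sum_{j\le k}\langle(y_t-\beta^\top x_t)^2\rangle_j$ over $\beta$, and the minimum is $nk\sigma_{k+1}^2$. These estimates are well defined because the imputed rows are almost surely not collinear. Put
$$M_k=\sum_{j\le k}\langle xx^\top\rangle_j,\qquad \bar x_k=\frac{M_k^{12}}{M_k^{11}},\qquad Y_k^2=\frac{\det M_k}{M_k^{11}}=\min_z\sum_{j\le k}\langle(y_{t-1}-z)^2\rangle_j .$$
Let $\psi$ be the digamma function. The function $\kappa(\nu)=\log(\nu/2)-\psi(\nu/2)$ decreases from $\infty$ to $0$ and has $\kappa'<0$. Let $e_j$ be the average of $\tau_t-\log\tau_t-1$ over the rows and chains. With $|z|_M^2=z^\top Mz$, the updates are
$$\begin{aligned}
\beta_{j+1}&=\beta_j+\sigma_jM_j^{-1}\langle ux\rangle_j,\\
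nj\sigma_{j+1}^2&=n(j-1)\sigma_j^2+\sigma_j^2\langle u^2\rangle_j-|\beta_{j+1}-\beta_j|^2_{M_j},\\
\kappa(\nu_{j+1})&=\kappa(\nu_j)+(e_j-\kappa(\nu_j))/j .
\end{aligned}\tag{1}$$

## IV. Convergence

The analysis in [1] rests on the theorem of Kuhn and Lavielle [3], which requires a compact latent space. Unbounded latent variables are treated in [6], [7] for a modified algorithm that restarts whenever it leaves a growing compact set. Those results require second moments of the sufficient statistics. The asymptotic results of [8] concern the unmodified recursion, but they assume bounded iterates and a smooth expected statistic.

These moment and smoothness conditions can fail in the present model. If $\varphi=0$ and $y_t$ is missing, then $\tau_{t+1}y_t^2$ has infinite variance for $\nu\le4$ and infinite mean for $\nu\le2$. We therefore work directly with (1).

**Theorem 1.** *For any initial values, the following statements hold with probability one.*

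*(a) If $\max(1,\nu_{\mathsf d})<\liminf\nu_k\le\limsup\nu_k<\infty$, then $\{\theta_k\}$ lies in a compact subset of $\Theta$.*

*(b) If $\{\theta_k\}$ lies in a compact subset of $\Theta$ and $\liminf\nu_k>1$, then $\theta_k$ converges to a point $\theta^*$. All partial derivatives of $l$ except possibly $\partial_\varphi l$ vanish at $\theta^*$. If $\varphi^*\neq0$ or $\nu^*>2-1/b$, then $\nabla l(\theta^*)=0$.*

*In particular, if $\nu$ is known and $\nu>\max(2-1/b,\nu_{\mathsf d})$, then $\theta_k$ converges almost surely to a stationary point of $l$.*

*Proof:* See Appendix C. ∎

Part (b) places no condition on $\nu_{\mathsf d}$. For part (a), consider a long series with a fraction $p$ of samples deleted at random. Then $\nu_{\mathsf d}\approx(1-p)^{-2}-1$. For the rates of 10% to 40% simulated in [1], this ranges from $0.23$ to $1.78$. The condition resembles the counting conditions for the existence of Student's $t$ estimates [9].

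**Theorem 2.** *Let $b\ge2$, and let $(\mu^*,\sigma^*,\nu^*)$ be a local maximizer of $l_0$ with $1<\nu^*<2-1/b$. Put $\theta^*=(\mu^*,0,\sigma^*,\nu^*)$ and suppose that $\partial_\varphi l(\theta^*)\ne0$. Then, for any initial values, $\theta_k\to\theta^*$ with positive probability.*

*Proof:* See Appendix D. ∎

These hypotheses are easy to meet. For known $\nu>1$, the function $l_0$ has a maximizer when the observed values are distinct [9]. For estimated $\nu$, a large i.i.d. Student's $t$ sample has, with high probability, a local maximizer near the true parameter. Moreover, $l_0$ does not involve $y_1$, while $\partial_\varphi l(\theta^*)$ is affine in $y_1$. Its slope is nonzero if $y_2$ is observed and differs from $\mu^*$.

The threshold has a simple heuristic explanation. For small $\varphi$, the first value in the longest block has a Student's $t$ tail up to the size $|\varphi|^{-b}$, where the next observation begins to constrain it. For $\nu<2$ its second moment is therefore of order $|\varphi|^{-b(2-\nu)}$. The M step divides by this moment, so $\varphi$ moves at speed $|\varphi|^{b(2-\nu)}$. It can cross zero exactly when $b(2-\nu)<1$.

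The proofs borrow several standard ideas: the determinant bound for recursive least squares [10], coupling with a chain whose parameter is frozen [11], and the Łojasiewicz argument for stochastic gradients [12]. The gamma-function ratio in Lemma 3 also appears in drift conditions for other Student's $t$ samplers [13].

## V. Conclusions

We have proved stability and single-point convergence of the SAEM-MCMC algorithm of [1] with its actual, unbounded Gibbs sampler. The longest missing block determines the tail threshold above which the limit must be stationary.

The results cover the AR(1) model with harmonic step sizes. When $\nu$ is estimated, the condition on the range of $\nu_k$ remains a hypothesis. We do not claim that $\nu_{\mathsf d}$ is optimal, and the cases $\nu^*=2-1/b$ and $\nu\le1$ are left open.

## Appendix A. The Likelihood and the Gibbs Kernel

When discussing one missing block, we relabel it as $y_1,\dots,y_{g-1}$, with $y_0,y_g$ observed and $2\le g\le b+1$. Its rows are $1,\dots,g$. Blocks in different chains are regarded as different.

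### A. Regularity of the likelihood

**Lemma 1.** *On $\{\nu>1\}$, the function $l$ is continuously differentiable, and it is real analytic where $\varphi\ne0$. The stationary points of $l_0$ with $\nu>1$ are isolated.*

*Proof:* The sum $\tilde\Delta=\sum_{t=1}^g\varphi^{g-t}u_t$ does not depend on the missing values. The likelihood is a product of factors $\sigma^{-1}f_\nu(u_t)$ for the complete rows and, for each block, a factor
$$\sigma^{-1}\mathsf E f_\nu\Big(\tilde\Delta-\sum_{t<g}\varphi^{g-t}\varepsilon_t\Big)=\mathsf E\frac{e^{-\tilde\Delta^2/(2v)}}{\sqrt{2\pi\sigma^2v}},\qquad v=\sum_{t=1}^g\frac{\varphi^{2(g-t)}}{\tau_t}.$$
Here the $\tau_t$ are independent $\mathrm{Gamma}(\nu/2,\nu/2)$. The left side is $C^1$ by dominated convergence, since $\mathsf E|\varepsilon_t|<\infty$.

Take a small complex neighborhood of a real point with $\varphi\ne0$. There $\operatorname{Re}v\ge1/\tau_g$, and $\tilde\Delta^2$ is within $\epsilon$ of a nonnegative number. Hence $\operatorname{Re}(\tilde\Delta^2/v)\ge-\epsilon\tau_g$. The right side is then holomorphic by dominated convergence.

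For $l_0$, let a bar denote the sample mean and put $\omega=(\nu+1)/(\nu+u^2)$. The equations for $\mu$ and $\sigma$ are $\overline{\omega u}=0$ and $\overline{\omega u^2}=1$, and they imply $\overline\omega=1$. At a solution, the second derivative of $l_0/(n-m)$ in the direction $\sigma(z_1,z_2)$ is
$$-z_1^2-2z_2^2+\frac{2\,\overline{Q^2}}{\nu+1},\qquad Q=\omega u(z_1+z_2u).$$
The points $(\sqrt\nu\,\omega u,\omega u^2)$ lie on the circle with center $(0,\frac{\nu+1}2)$ and radius $\frac{\nu+1}2$. Cauchy–Schwarz therefore gives
$$Q^2\le(\nu+1)z_2Q+\frac{(\nu+1)^2}{4\nu}z_1^2,$$
with strict inequality if $z_1=0$ and $z_2u\ne0$. Since $\overline Q=z_2$ and $\nu>1$, the Hessian in $(\mu,\sigma)$ is negative definite. This settles the case of known $\nu$.

For estimated $\nu$, the two rational equations locally define analytic algebraic functions $\mu(\nu),\sigma(\nu)$. The third equation becomes
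$$\psi\big(\tfrac{\nu+1}2\big)-\psi\big(\tfrac\nu2\big)=\overline{\log(1+u^2/\nu)}.$$
If its roots accumulated, it would hold identically. Differentiating would show that $\psi'(\frac{\nu+1}2)-\psi'(\frac\nu2)$ is algebraic. This is impossible, because that function has infinitely many poles. ∎

### B. Estimates on a cone

Fix $K$, $1<\nu_1\le\nu_2$ and $1<q<\min(\nu_1,2)$, and let
$$\mathcal K=\{\theta:\ 1+|\mu|+|\varphi|\le K\sigma,\ \nu_1\le\nu\le\nu_2\}.$$
The constants $c,C,\delta>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on these choices, on $L$ and on the data. For $\theta\in\mathcal K$, put
$$\xi=\frac{\sigma}{\max(1,|\varphi|)}\ge\frac1K,\qquad D_\theta=\operatorname{diag}(\sigma,\max(1,|\varphi|),\sigma,1),\qquad\|z\|_\theta=|D_\theta^{-1}z|.$$

If zero is imputed for every missing value, all residuals are bounded by $C$. In particular, $U_t\le C$ for complete rows. The residuals of a block range over the hyperplane
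$$\sum_{t=1}^ga_tu_t=\Delta,\qquad a_t=\frac{\varphi^{g-t}}{\max(1,|\varphi|)^{g-1}},\qquad|\Delta|\le C.$$
We have $|a_t|\le1$, with equality at the *pivot* $p$. The pivot is $g$ if $|\varphi|\le1$, and $1$ otherwise. Define
$$w_t=|a_t|U_t,\qquad w=\sum_tw_t\ge1,\qquad V=\sum_tU_t,\qquad W=Vw .$$
When no block is specified, $V$ and $W$ are summed over all blocks.

Solve the AR recursion forward if $|\varphi|\le1$ and backward otherwise. This gives the first bound below. The second follows from the forward recursion and the third from the constraint:
$$|y_t|\le C\xi V,\qquad|a_ty_t|\le C\sigma w,\qquad w\le C+2\sum_{s\ne t}w_s.\tag2$$
Since $\varphi a_t=a_{t-1}$, we obtain the following perturbation property.

**(P)** Fix the imputation and let $\|\theta'-\theta\|_\theta\le\epsilon$ be small. Replacing $\theta$ by $\theta'$ changes each $U_t$ by at most $C\epsilon V$. If also $|\varphi'-\varphi|\le\epsilon|\varphi|$, it changes each $w_t$ by at most $C\epsilon w$.

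Let $H=\big(\langle ux\rangle/\sigma,\ (\langle u^2\rangle-n)/\sigma,\ n(\kappa(\nu)-e)/2\big)$ be the complete data score.

**Lemma 2.** *On $\mathcal K$ we have $\pi_\theta W^q\le C$, $\pi_\theta|D_\theta H|^q\le C$ and $\nabla l=\pi_\theta H$. Moreover,*
$$l(\theta)=-n\log\sigma+m\log\xi+O(1),\tag3$$
$$l(\theta+z)\ge l(\theta)+\nabla l(\theta)^\top z-C\|z\|_\theta^q\qquad(\|z\|_\theta\le c).\tag4$$

*Proof:* The likelihood factor of a block is $\sigma^{-1}\max(1,|\varphi|)^{1-g}$ times $\mathsf Ef_\nu(\Delta-\sum_{t\ne p}a_t\varepsilon_t)$. This expectation lies in $[c,C]$, which proves (3).

The nonpivot residuals have density at most $C\prod_{t=1}^g f_\nu(u_t)$ under $\pi_\theta$, and $U_p^qf_\nu(u_p)\le C$. Hence $\pi_\theta\prod_tU_t^q\le C$. By (2), $W\le C\prod_tU_t$ for each block. Also $|D_\theta H|\le CV\sum(1+G_t+|\log G_t|)$ with $G_t=\tau_tU_t^2$. This proves the moment bounds.

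In the coordinates $D_\theta^{-1}z$, the first and second derivatives of $\sum_t\log(\sigma^{-1}f_\nu(u_t))$ are $O(V)$ and $O(V^2)$. Its first-order Taylor remainder is thus at most $C\min(V\|z\|_\theta,V^2\|z\|_\theta^2)\le C(V\|z\|_\theta)^q$. Jensen's inequality gives (4) with $\pi_\theta H$ in place of $\nabla l$. Since $l$ is differentiable, these two vectors coincide. ∎

### C. Drift of the Gibbs kernel

For a small constant $\epsilon_0$, say that a block is *in the window* if $w<1/\epsilon_0$ and $w_t>\epsilon_0$ for some $t\ne p$. A prime denotes the value after one Gibbs move with fixed $\theta\in\mathcal K$, and $\|\cdot\|_q$ is the $L^q$ norm.

**Lemma 3.** *The constant $\epsilon_0$ can be chosen so that the following hold.*

*(a) Always $\|U_t'\|_q\le CU_t$. If $t=p$, or $w_t\le\epsilon_0$, or $w\ge1/\epsilon_0$, then $\|U_t'\|_q\le\rho U_t+C$. Outside the window this applies to every $t$.*

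*(b) There is a function $F_\theta\asymp W^q$ with $\mathsf EF_\theta'\le\rho F_\theta+C$. Under both conditions of (P), it changes by a factor $1+O(\epsilon)$.*

*(c) After $i$ moves, the chain is within $C\rho^iW^q$ of $\pi_\theta$ in total variation.*

*Proof:* (a) Given $\boldsymbol\tau$, the new residuals are independent $\mathcal N(0,1/\tau_t)$ variables conditioned on $\sum a_tu_t'=\Delta$. Thus
$$u_t'=m_t+\frac{N_tU_t}{\sqrt{G_t}},\qquad|m_t|=\frac{|\Delta|U_tw_t}{G_t\Sigma},\qquad\Sigma=\sum_s\frac{w_s^2}{G_s},\tag5$$
where $(N_t)$ is conditionally centered Gaussian with covariance at most $I$. Put $G_+=\sum_sG_s$. The sum $\Sigma$ is at least each of $w_t^2/G_t$, $w^2/G_+$ and $1/G_p$. Hence
$$|m_t|\le CU_t\min\Big\{\frac1w\sqrt{\frac{G_+}{G_t}},\ \sqrt{\frac{G_p}{G_t}},\ w_t\frac{G_p}{G_t}\Big\}.\tag6$$
So $\|m_t\|_q\le CU_t$ and $\|m_p\|_q\le C$. If $w_t\le\epsilon_0$ or $w\ge1/\epsilon_0$, then $\|m_t\|_q/U_t$ is uniformly small for small $\epsilon_0$.

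Let $\mathfrak m_q$ be the $q$-th absolute moment of a standard normal variable. Then
$$\mathfrak m_q\,\mathsf EG_t^{-q/2}=\frac{\Gamma(\frac{1+q}2)\Gamma(\frac{\nu+1-q}2)}{\Gamma(\frac12)\Gamma(\frac{\nu+1}2)}\le\rho,\tag7$$
because the ratio is strictly log-convex in $q$ and equals one at $q=0$ and $q=\nu$. Minkowski's inequality proves (a).

(b) Put $z_t=\epsilon_0/|a_t|\in(0,\infty]$ and $F_t=U_t^q+\Lambda\min(U_t,z_t)^q$. We claim that $\mathsf EF_t'\le\rho F_t+C$ for a large constant $\Lambda$.

If $U_t\le z_t$, this follows from (a). If $t=p$ or $w_t\ge1/\epsilon_0$, the first term contracts and the second is already at its maximum. This suffices because $F_t\le(1+\Lambda)U_t^q$.

In the remaining case $z_t<U_t<z_t/\epsilon_0^2$, and we may assume that $z_t$ is large. With probability at least $c$, we have $G_p\le1$, $|N_t|\le1$, and $G_t$ so large that (5) and (6) give $U_t'\le z_t/2$. Hence $\mathsf EF_t'\le Cz_t^q+\Lambda(1-c)z_t^q$. A large $\Lambda$ proves the claim.

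Next we show that, conditionally on $\boldsymbol\tau$,
$$\mathsf E|N_sN_t|^q\le\mathfrak m_q^2\qquad(s\ne t).\tag8$$
Let $\varrho$ be the absolute correlation. Since the covariance is at most $I$, the product of the standard deviations is at most $1/(1+\varrho)$. The Hermite expansion of $|z|^q$ has only even terms, so
$$\mathsf E|N_sN_t|^q\le\frac{\mathfrak m_q^2+\varrho^2(\mathfrak m_{2q}-\mathfrak m_q^2)}{(1+\varrho)^q}.$$
The logarithm of $\mathfrak m_{2q}/\mathfrak m_q^2$ has second derivative $\psi'(q+\frac12)-\frac12\psi'(\frac{q+1}2)$. This is nonnegative, as one sees by pairing consecutive terms of the series for $\psi'(q+\frac12)$. The ratio equals $\pi/2$ at $q=1$ and $3$ at $q=2$, so it is at most $1+q$ in between. Now (8) follows from $1+q\varrho^2\le(1+\varrho)^q$.

If $w\ge1/\epsilon_0$, then (5)–(8) give
$$\|U_t'w_s'\|_q\le(\rho+C\epsilon_0)U_tw_s+CV.$$
The constants here do not depend on $\epsilon_0$, which we take small enough that $\rho+C\epsilon_0<1$. If $w<1/\epsilon_0$, then $\|U_t'w_s'\|_q\le CU_tw_s\le CV$. In both cases $\mathsf E(U_t'w_s')^q\le\rho(U_tw_s)^q+CV^q$. For small $\epsilon_1$, the function
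$$F_\theta=\sum_tF_t+\epsilon_1\sum_{s\ne t}(U_tw_s)^q,$$
summed over the blocks, therefore has the required drift. It is comparable to $W^q$ by (2), and its perturbation bound follows from (P).

(c) We use Harris' theorem in the following form [14]. Suppose a kernel satisfies $\mathsf EF'\le\rho F+C$, and on each sublevel set of $F$ it dominates a fixed positive multiple of one probability measure. Then it converges geometrically in total variation with prefactor $C(1+F)$, and the constants depend only on those in the hypotheses.

On a sublevel set of $F_\theta$, the density of the new $\boldsymbol\tau$ has a positive lower bound that is uniform in $\theta$ and in the state. The new imputation depends on the state only through $\boldsymbol\tau$. So the hypotheses hold uniformly on $\mathcal K$. ∎

## Appendix B. The Chain with a Moving Parameter

### A. Localization

Write each Gaussian draw as an affine image of a standard normal vector. Let $X_j^2$ be one plus the sum of all the $G_t$ and of the squared norms of these vectors at step $j$. The conditional mean minimizes $\sum\tau_tu_t^2$, and at the old imputation this sum is at most $\sum G_t$. Hence $\langle u^2\rangle_j\le X_j^2$. Also $\langle1\rangle_j\le X_j^2$ when $\nu_j\ge1$.

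With $h_j=\operatorname{tr}(M_j^{-1}(M_j-M_{j-1}))$, we have
$$\begin{gathered}h_j\le\log\frac{\det M_j}{\det M_{j-1}},\\ Y_j^2(\varphi_{j+1}-\varphi_j)^2\le|\beta_{j+1}-\beta_j|_{M_j}^2\le\sigma_j^2\langle u^2\rangle_j\min(h_j,1).\end{gathered}\tag9$$

Let $V_j,W_j$ be the values under $\theta_j$ before the Gibbs move of step $j$, and $V_j',W_j'$ the values after it. Let $\mathcal F_j$ be the history before step $j$. Fix a power of two $k_0\ge2$ and consider these conditions:

- **(S0)** $V_{k_0}+\sigma_{k_0}\le K$ and $(k_0/K)I\preceq M_{k_0-1}\preceq Kk_0^2I$.
- **(S1)** $\theta_j\in\mathcal K$ for $j\ge k_0$.
- **(S2)** For $j\ge k_0$, we have $\sum_{i=k_0}^je^{X_i^2/8}\le Kj$, and every $G_t$ of step $j$ is at least $1/(Kj^2)$.

While $\nu_j\in[\nu_1,\nu_2]$, the variables $X_j^2-1$ are conditionally chi-square with bounded degrees of freedom, and $\mathsf P(G_t<\epsilon)\le C\epsilon$. So the probability of violating (S2) during that time tends to zero as $K\to\infty$, uniformly in $k_0$.

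We assume (S0) and stop at the first violation of (S1) or (S2). All statements concern steps completed before the stop. In expectations, variables attached to later steps are set to zero.

From now on $k\ge k_0$ is a large power of two. We call $[k,2k)$ an *epoch*, and all times lie in $[\max(k_0,k/2),4k]$. A statement holds *eventually* if the probability that it fails for some $k\ge k_1$ tends to zero as $k_1\to\infty$, uniformly in $k_0$ and in the state at time $k_0$. A failure probability $Ck^{-\delta}$ per epoch is enough. Once a bound is known to hold eventually, we also stop at its first violation in the range under study.

By (1) and (S2),
$$X_j^2\le C\log k,\qquad M_j^{11}\le k^C,\qquad\sigma_j\asymp\sigma_k\le k^C,$$
and each fixed power of $X_j$ has bounded running averages. We include $M^{11}_{k_0-1}\le Kk_0$ in (S0), so that in fact $M_j^{11}\le Cj$.

### B. A priori bounds

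**Lemma 4.** *At each step, with conditional probability at least $c$, we have $Y_j^2-Y_{j-1}^2\ge c\xi_j^2$ and $\langle xx^\top\rangle_j\succeq cI$. Eventually,*
$$Y_{2k-1}^2\ge ck\min_{k\le j<2k}\xi_j^2,\qquad M_j\succeq cjI,\qquad Y_j^2\ge cM_j^{22}.$$

*Proof:* Suppose all $G_t\in[1,2]$. Let $d$ be the current missing values of a block, and $\Pi$ the precision matrix of their new draw. Comparing with the zero imputation gives $d^\top\Pi d\le\sum\tau_t(|u_t|+C)^2\le C$. Also $\Pi_{tt}\le C/\xi^2$. Thus $(\Pi^{-1})_{tt}\ge c(d_t^2+\xi^2)$.

At the index that maximizes $|d_t|$, we have $U_{t+1}\le C(1+|d_t|/\xi)$. Hence
$$\tau_{t+1}\operatorname{Var}(y_t'\mid\boldsymbol\tau)\ge c\xi^2.$$
With probability above $1/2$, the value $y_t'$ is at least half a standard deviation from the regressor of a given complete row. That row has weight at least $c$. These two rows give $\min_z\langle(y_{t-1}-z)^2\rangle_j\ge c\xi_j^2$ and $\langle xx^\top\rangle_j\succeq cI$, which proves the first assertion.

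Azuma's inequality gives the next two bounds. The last follows from $\det M_j\ge cjM_j^{22}$ and $M_j^{11}\le Cj$. ∎

Call step $j$ *critical* if $|\varphi_j|\le k^{-1/3}$ and some block starts that step in the window. The position of the window depends on $\varphi_j$. The next lemma shows that it cannot follow the chain for long.

**Lemma 5.** *(a) At a critical step, $Y_j^2-Y_{j-1}^2\ge c\sigma_j^2/\varphi_j^2$ with conditional probability at least $c$.*

*(b) Given $\mathcal F_s$, the number of critical steps in $[s,s+k^{1/10}]$ exceeds $i$ with probability at most $Ce^{-ci}$.*

*Proof:* (a) Take $t<g$ with $w_t>\epsilon_0$, and suppose all $G_s\in[1,2]$. The variable $a_ty_t'/\sigma$ differs by a constant from $\sum_{s\le t}a_su_s'$. Its conditional variance is $A_1A_2/(A_1+A_2)$, where
$$A_1=\sum_{s\le t}w_s^2/G_s\ge c,\qquad A_2=\sum_{s>t}w_s^2/G_s\ge c.$$
Since $w\le C$, we have $\tau_{t+1}\ge ca_{t+1}^2$. Therefore $\tau_{t+1}\operatorname{Var}(y_t'\mid\boldsymbol\tau)\ge c\sigma^2/\varphi^2$. Conclude as in Lemma 4.

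(b) It suffices to treat one block. Let $j$ be critical for it, and consider $j\le i\le j+k^{1/10}$, so that $\sigma_i/\sigma_j=1+o(1)$. For $0<\omega<1$, define
$$\Omega(\omega,y)=\sum_{t<g}\omega^{g-t}|y_t|/\sigma_j .$$
If $|\varphi_i|\le\epsilon\omega$, the residuals under $\theta_i$ satisfy
$$\sum_{t<g}\omega^{g-t}U_t=(1+O(\epsilon))\,\Omega(\omega,y)+O(\omega).\tag{10}$$
Fix a small $\epsilon$, and require the following of the next two steps.

- At step $j$, all $G_t\in[1,2]$, $X_j\le C$, and the conclusion of (a) holds.
- At step $j+1$, the nonpivot rows of this block have $G_t\ge R$. All other $G_t$ lie in $[1,2]$, and the standard normal vectors have norm at most one.

For each constant $R$, this event has probability at least $c(R)>0$. On it, $\langle u^2\rangle_{j+1}\le C$ independently of $R$, because this block contributes at most $\Delta^2G_p+1$. By (9) and (a),
$$|\varphi_i|\le C|\varphi_j|\Big(1+\sum_{j+2\le i'<i}X_{i'}\Big).$$
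Put $\omega_i=\Lambda|\varphi_j|(\Lambda+i-j)$. Choose $\Lambda\ge1/\epsilon$, independently of $R$, so that with conditional probability at least $3/4$ we have $|\varphi_i|\le\epsilon\omega_i$ for all $i$.

Let $\Omega_i$ be the value of $\Omega(\omega_i,\cdot)$ before step $i$. Equations (5), (6) and (10) give
$$\Omega_{j+1}\le C(\Lambda),\qquad\Omega_{j+2}\le C(\Lambda)R^{-1/2}+o(1).$$
Choose $R$ so that $\Omega_{j+2}\le\epsilon_0/8$.

Suppose that $i\ge j+2$, $|\varphi_i|\le\epsilon\omega_i$ and $\Omega_i\le\epsilon_0/2$. Then $w_t\le\epsilon_0$ for all $t<g$, so the block is outside the window. Lemma 3(a) and (10) give
$$\mathsf E[\Omega_{i+1}\mid\mathcal F_i]\le(1+O(\epsilon))\rho\,\Omega_i+C\omega_i\le\Omega_i+C\omega_i .$$
We have $\sum_i\omega_i=O(k^{1/5-1/3})$. By the supermartingale maximal inequality, the stopped sequence $\Omega_i$ exceeds $\epsilon_0/2$ with probability at most $1/4+o(1)$.

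Thus, with conditional probability at least $c$, the block has no critical step in $[j+2,j+k^{1/10}]$. Applying this at its first, third, fifth, … critical steps proves (b). ∎

**Lemma 6.** *Eventually $V_j\le\exp(\log^6k)$. Consequently $\sum_jh_j\le C\log^6k$ and $|\log\tau_t|\le C\log^6k$.*

*Proof:* From $\tau_tx_t^\top M_j^{-1}x_t\le Lh_j$ and (9),
$$|(\beta_{j+1}-\beta_j)^\top x_t|/\sigma_j\le CX_jh_jU_t/\sqrt{G_t},\tag{11}$$
where $x_t$ is the new regressor and $U_t$ is the value before the move. With (5), (6) and (S2), this gives $V_j'+V_{j+1}\le k^CV_j$ for each block.

Call step $j$ *rough* if $h_j>\log^{-2}k$ and $Y_j\le k\sigma_j$. At such a step $\det M_j\le k^C$. By (9), there are at most $C\log^3k$ rough steps.

At any other step, the left side of (11) is at most $o(1)U_t/\sqrt{G_t}$ or at most $C+o(1)V_j'$. The second bound applies when $Y_j>k\sigma_j$, and it follows from (2), (9) and (S1). For a block outside the window, Lemma 3(a) therefore gives
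$$\mathsf E[V_{j+1};\ j\text{ not rough}\mid\mathcal F_j]\le\rho V_j+C .$$
A block in the window at a noncritical step has $V_j\le w/\min_t|a_t|\le k^C$, since $k^{-1/3}<|\varphi_j|\le k^C$.

Let $J$ count the rough or critical steps in $[s,s+i)$. Induction gives
$$\mathsf E[V_{s+i}k^{-CJ}\mid\mathcal F_s]\le\rho^iV_s+k^C.$$
By Lemma 5(b), eventually $J\le C\log^3k$ for all $s$ and all $i\le k^{1/10}$. Markov's inequality and a union bound show that eventually, for all such $s$ and $i$,
$$V_{s+i}\le e^{\log^5k}(\rho^iV_s+1).$$
For $i=\lfloor k^{1/10}\rfloor$, the right side is at most $V_s/2+e^{\log^5k}$. Iterate this bound, and use the displayed inequality at intermediate times. This proves the first assertion. The others follow from (2), (9) and (S2). ∎

### C. Averaging

Call a time $s$ *calm* if $Y_{s-1}^2\ge k\xi_s^2/\log k$. For calm $s$ and $s\le j\le s+k^{1/10}$, equations (1) and (9) and Lemmas 4 and 6 give
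$$\|\theta_{j+1}-\theta_j\|_{\theta_s}\le(\log k)^C\Big(\sqrt{h_j/k}+1/k\Big),\qquad\|\theta_j-\theta_s\|_{\theta_s}\le k^{-1/3}.\tag{12}$$
Put $r=\lceil\log^7k\rceil$.

**Lemma 7.** *Let $s$ be calm and $i\le r$.*

*(a) If $|\varphi_s|Y_{s-1}\ge\sigma_sr^2$, then $\mathsf E[W_{s+i}^q\mid\mathcal F_s]\le C(\rho^iW_s^q+1)$.*

*(b) Otherwise $|\varphi_j|Y_{s-1}\le C\sigma_jr^2$ on $[s,s+r]$, and $\mathsf E[V_{s+i}^qC^{-J}\mid\mathcal F_s]\le C(\rho^iV_s^q+1)$, where $J$ counts the critical steps in $[s,s+i)$.*

*Proof:* By (9), the total variation of $\varphi_j$ over $[s,s+r]$ is $o(\sigma_sr^2/Y_{s-1})$. In case (a) this is $o(|\varphi_s|)$, so we may iterate Lemma 3(b).

In case (b), calmness forces $|\varphi_s|<1$, and then $|\varphi_j|\le k^{-1/3}$ on $[s,s+r]$. By Lemma 3(a) and (P), the sum $\sum_tU_t^q$ satisfies a drift inequality at noncritical steps. At critical steps its mean grows by a bounded factor. ∎

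For a small constant $\alpha\in(0,1/20)$, divide each epoch deterministically into *stretches* $I=[s,s')$ of length comparable to $k^\alpha$. A stretch is calm if its starting time is calm.

**Lemma 8.** *There are $\alpha,\delta>0$ such that, for any measurable functions $f_k(\theta,Z)$ bounded by one, eventually*
$$\sum_{I\ \mathrm{calm}}\Big|\sum_{j\in I}\big(f_k(\theta_s,Z_j)-\pi_{\theta_s}f_k(\theta_s,\cdot)\big)\Big|\le k^{1-\delta}.$$

*Proof:* Condition on $\mathcal F_s$. Lemmas 5(b), 6 and 7 give $V_{s+r}\le k^\alpha$, except with probability $Ck^{-\delta}$.

From time $s+r$, couple the chain with one whose parameter is frozen at $\theta_s$. Put $B=k^{4\alpha}$. By Lemma 3(b), the frozen chain has $\mathsf EV\le Ck^{2\alpha}$. Except with probability $Ck^{-\alpha}$, it therefore has $V\le B$ and all $G_t\in[1/B,B]$ throughout the stretch.

On these bounds, (12) and (P) show that the gamma parameters of the two chains differ relatively by $O(Bk^{-1/3})$. In the coordinates $y/\xi_s$, the Gaussian precision matrix has eigenvalues in $[cB^{-3},CB]$, by (2). The coefficients of the Gaussian exponents differ by $O(Bk^{-1/3})$. So the coupling fails with probability at most $B^Ck^{-1/3}$ per step. For small $\alpha$, its total failure probability is $O(k^{-\delta})$.

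By Lemma 3(c), the frozen chain is within $1/k$ of stationarity after $r$ further steps. In stationarity, the covariances of $f_k$ are bounded by $C\rho^i$. The inner sum thus has mean absolute value at most $C(r+|I|^{1/2}+|I|k^{-\delta})$. Sum over $I$ and apply Markov's inequality. ∎

Define $\gamma_I=|I|/s$ and
$$P_s=\operatorname{diag}\Big(s\sigma_s^2M_{s-1}^{-1},\ \frac{\sigma_s^2}{2n},\ \frac2{n|\kappa'(\nu_s)|}\Big).$$

**Lemma 9.** *On calm stretches,*
$$\begin{aligned}\theta_{s'}&=\theta_s+\gamma_IP_s\nabla l(\theta_s)+E_I,\\ l(\theta_{s'})&\ge l(\theta_s)+\gamma_I\nabla l(\theta_s)^\top P_s\nabla l(\theta_s)-\epsilon_I,\end{aligned}$$
*where $\epsilon_I\ge0$ and eventually $\sum_{I\ \mathrm{calm}}(\|E_I\|_{\theta_s}+\epsilon_I)\le k^{-\delta}$ in each epoch.*

*Proof:* Calmness and Lemma 4 give $D_{\theta_s}^{-1}P_sD_{\theta_s}^{-1}\preceq C(\log k)I$. Let $\Xi=\sum(U_t+\tau_t+1/\tau_t)$, summed over rows and chains. Then $\pi_\theta\Xi^{1/2}\le C$ and $|D_\theta H|\le C\Xi^3$.

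Fix a small $\epsilon>0$. Call $j\in I$ *good* if $\sum_{i\in I}h_i\le k^{-1/2}$ and $\Xi(\theta_s,Z_j)\le k^\epsilon$. By Lemmas 6 and 8, at most $k^{1-\delta}$ steps in calm stretches are not good. By (12) and Cauchy–Schwarz, their total displacement is at most $k^{-\delta/2}(\log k)^C$. Their share of the drift term is no larger.

At a good step, $(1-k^{-1/2})M_j\preceq M_{s-1}\preceq M_j$. Hence (1) and (12) give, in the norm $\|\cdot\|_{\theta_s}$,
$$\theta_{j+1}-\theta_j=s^{-1}P_sH(\theta_s,Z_j)+O(k^{-5/4}).$$
Apply Lemma 8 to the components of $ck^{-3\epsilon}D_\theta H\,1\{\Xi\le k^\epsilon\}$. By Lemma 2 and Hölder's inequality, the truncation changes $\pi_\theta D_\theta H$ by $O(k^{-\delta})$. This proves the bound on $E_I$.

By (4), we may take $\epsilon_I=C\|E_I\|_{\theta_s}+C\|\theta_{s'}-\theta_s\|_{\theta_s}^q$. By (12) and Lemma 6, the last terms sum to at most $k^{-(q-1)/3}(\log k)^C$. ∎

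**Lemma 10.** *Add $\sigma_j\le K$ to (S1). Let $1<q'<q$ and $\epsilon>0$. Eventually every time is calm, and the sums over an epoch satisfy*
$$\sum V_j'^{\,q}\le k^{1+\epsilon},\qquad\sum V_j'^{\,q'}\le Ck,\qquad\sum W_j'^{\,q'}\,1\{|\varphi_j|\ge j^{-2/5}\}\le Ck .$$

*Proof:* Calmness follows from Lemma 4. Call a critical step $i$ *exceptional* if $|\varphi_i|Y_{i-r-1}\le C\sigma_ir^2$, where indices below $k_0-1$ are replaced by $k_0-1$. Every step counted in Lemma 7(b) is exceptional.

By Lemma 5(a), an exceptional step has $\log(Y_i^2/Y_{i-r-1}^2)\ge cr^{-4}$ with conditional probability at least $c$. These logarithms sum to at most $Cr\log^6k$. So the expected number of exceptional steps is at most $Cr^6$.

By Lemma 5(b), the probability that an exceptional step begins a run of $r$ steps containing more than $\epsilon'\log k$ critical ones is at most $Cr^6k^{-c\epsilon'}$. Hence, for each $\epsilon'>0$, eventually $J\le\epsilon'\log k$ in every application of Lemma 7(b).

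Apply Lemma 7 from $s=\max(j+1-r,k_0)$, and use Lemma 6, (P) and Markov's inequality. This gives the first bound. If $|\varphi_j|\ge j^{-2/5}$, then $s$ falls under Lemma 7(a). So also $\sum W_j'^{\,q}1\{|\varphi_j|\ge j^{-2/5}\}\le k^{1+\epsilon}$.

Fix a small $\eta>0$ and take $\epsilon<\eta(q-q')$. The terms with $V_j'>k^\eta$, or with $W_j'>k^\eta$, then contribute $o(k)$ to the respective sums of $q'$-th powers. In the other terms, (P) allows us to replace $\theta_j$ by its value at the start of the stretch, at the cost of a constant factor. For $W'_j$ this uses $\alpha<1/10$. Lemma 8, applied to the truncated powers divided by $Ck^{2\eta}$, and Lemma 2 finish the proof. ∎

## Appendix C. Proof for Theorem 1

It suffices to work on events where $\nu_j\in[\nu_1,\nu_2]$ for all $j\geq k_0$, since countably many such events cover those in the theorem.

### A. Proof of (a)

Take $\nu_1>\max(1,\nu_{\mathsf d})$ and put $d=n_c-n_0$, so that $(\nu_1+1)d>n$.

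*Step 1: the estimates stay in a cone.* For a complete row $t$, let $T_{t,j}$ be the average of its weights over the chains and the first $j$ steps. These averages are almost surely bounded above. The M step gives
$$\sum_{t\ \mathrm{complete}}T_{t,j-1}\,u_t(\theta_j)^2\le n.\tag{13}$$
Any $n_0+1$ complete rows give vectors $(1,y_{t-1},y_t)$ that span $\mathbb R^3$. If that many of the $T_{t,j-1}$ are bounded below, then (13) bounds $(1+|\mu_j|+|\varphi_j|)/\sigma_j$. We will show that all of them are bounded below.

Put $z_t=\min\{d+1,\ 1/(T_{t,j-1}U_t(\theta_j)^2)\}$, and let $\bar G_t$ be the average of $G_t$ over the chains. Then $T_{t,j}/T_{t,j-1}\ge1+(\bar G_tz_t-1)/j$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\log\frac{T_{t,j}}{T_{t,j-1}}\ge\frac{(\nu_1+1)z_t-1}j+\frac{(\bar G_t-\nu_j-1)z_t}j-\frac{(\bar G_tz_t-1)^2}{j^2}.$$
The last two terms form almost surely convergent series. Adding their tails to $\log T_{t,j}$ gives numbers $\lambda_{t,j}=\log T_{t,j}+o(1)$ with
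$$\lambda_{t,j}-\lambda_{t,j-1}\ge\big((\nu_1+1)z_t-1\big)/j .$$

Let $\Phi_j$ be the minimum of $\sum_{t\in S}\lambda_{t,j}$ over sets $S$ of $d$ complete rows. Suppose that $j$ is large and $\Phi_{j-1}\le-R$, where $R$ is a large constant. Let $S$ be within one of the minimum at time $j-1$. We claim that its sum does not decrease at step $j$.

The claim is clear if $z_t=d+1$ for some $t\in S$. Suppose there is no such $t$. If $T_{t,j-1}\le\epsilon$ for all $t\in S$, then Cauchy–Schwarz and (13) give
$$\sum_{t\in S}z_t\ge\frac{d^2}{n+\nu_2d\epsilon}\ge\frac d{\nu_1+1}$$
for a small fixed $\epsilon$, which proves the claim.

Otherwise some row of $S$ has $T_{t,j-1}>\epsilon$. By near-minimality, the $n_0$ rows outside $S$ have $T_{t,j-1}\ge\epsilon/e^2$. So $n_0+1$ averages are bounded below, and $U_t\le C(\epsilon)$ for every complete row. But $S$ contains a row with $\lambda_{t,j-1}\le(1-R)/d$. For large $R$ this row has $z_t=d+1$, a contradiction. The claim follows.

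Every other sum decreases by at most $d/j\le1$. Thus $\Phi_j$ cannot decrease while it is below $-R$, and it is bounded below. All the $T_{t,j}$ are then bounded below, and (S1) holds for some $K$.

*Step 2: the scale is bounded.* By Step 1 and a countable union over $K$, we may use Appendix B with no stop. Let $l_k^-=\min_{k/2\le j\le k}l(\theta_j)$, and define $\bar\xi$ by $l_k^-=-n\log\sigma_k+m\log\bar\xi$. By (3),
$$l(\theta_j)-l_k^-=m\log(\xi_j/\bar\xi)+O(1),\qquad k/2\le j\le2k .$$
Hence $\xi_j\ge c\bar\xi$ on $[k/2,k]$, and Lemma 4 gives $Y_{k-1}^2\ge ck\bar\xi^2$.

If a stretch of $[k,2k)$ is not calm, then $\xi_s^2\ge c\bar\xi^2\log k$. By (9), for $s\le j\le s'$,
$$1/\xi_j\le C/\xi_s+Ck^\alpha\sqrt{\log k}\,/\,Y_{k-1}=o(1/\bar\xi).$$
So $l(\theta_j)\ge l_k^-$ throughout such a stretch.

On calm stretches, Lemma 9 bounds the total loss between endpoints. Equations (4) and (12) bound the loss at intermediate times. Therefore $l_{2k}^-\ge l_k^--Ck^{-\delta}$.

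Summing over epochs shows that $l(\theta_j)$ is bounded below. By (3), $l\le-(n-m)\log\sigma+C$. So $\sigma_j$ is bounded above, and (S1) proves (a). ∎

### B. Proof of (b)

For some $K$, all of Appendix B applies with no stop, including Lemma 10. By Lemma 9, $l(\theta_j)$ converges and
$$\sum_I\gamma_I\nabla l(\theta_s)^\top P_s\nabla l(\theta_s)<\infty .$$
Since $z^\top M^{-1}z\ge z_1^2/M^{11}$, the quadratic form dominates $c\{(\partial_\mu l)^2+(\partial_\sigma l)^2+(\partial_\nu l)^2\}$. The matrices $P_s$ are bounded, so the displacement over $I$ is $O(\gamma_I)$ plus a summable error. By uniform continuity of $\nabla l$, these three partial derivatives tend to zero along $\theta_j$. Also $\theta_{j+1}-\theta_j\to0$.

*Case 1: $\limsup|\varphi_j|=4\eta>0$.* We first find times at which $M_j/j$ is bounded. If $|\varphi_j|\ge\eta$, then $V\le C_\eta w$ in each block, and so $\langle y_{t-1}^2\rangle_j\le C_\eta X_j^2W_j'$. By Lemma 10 and Hölder's inequality, for large $i$,
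$$\sum_{j\le i}\langle y_{t-1}^2\rangle_j\,1\{|\varphi_j|\ge\eta\}\le C_\eta i .$$
Take a large $j_0$ with $|\varphi_{j_0+1}|\ge3\eta$. For $i\ge j_0$, the least squares property and Lemma 4 give
$$Ci\ge ni\sigma_{i+1}^2\ge|\beta_{i+1}-\beta_{j_0+1}|^2_{M_{j_0}}\ge cM_{j_0}^{22}(\varphi_{i+1}-\varphi_{j_0+1})^2 .$$
Put $j_1=\max(j_0,\lfloor M_{j_0}^{22}/\Lambda\rfloor)$, with a large constant $\Lambda$. Then $|\varphi_{i+1}|\ge2\eta$ for $j_0\le i\le j_1$. From $j_1$ onward, $M_i^{22}\le(2\Lambda+C_\eta)i$ for as long as $|\varphi_i|\ge\eta$. During that time $cI\preceq P_s\preceq CI$.

As $j_0\to\infty$, the points $\theta_{j_1+1}$ have a cluster point $\theta^*$ with $|\varphi^*|\ge2\eta$. By Lemma 1, $l$ is analytic near $\theta^*$. The Łojasiewicz inequality [15] gives $\vartheta\in[1/2,1)$ and a ball around $\theta^*$ on which
$$|l-l(\theta^*)|^\vartheta\le C|\nabla l|.$$
Take the radius smaller than $\eta$. At the start $s$ of a stretch, put
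$$R_s=l(\theta^*)-l(\theta_s)+\sum_{I\subset[s,\infty)}\epsilon_I+s^{-\delta}.$$
By Lemma 9, $R_s>0$ and $R_s\to0$. After time $j_1$, and while the estimates remain in the ball,
$$R_s-R_{s'}\ge c\gamma_I\big(|\nabla l(\theta_s)|^2+s^{-\delta}\big),\qquad R_s^\vartheta\le C\big(|\nabla l(\theta_s)|+s^{-\delta/2}\big).$$
Concavity then gives
$$R_s^{1-\vartheta}-R_{s'}^{1-\vartheta}\ge c\gamma_I|\nabla l(\theta_s)| .$$
So the total displacement between endpoints from $s$ onward is at most $CR_s^{1-\vartheta}+Cs^{-\delta}$, which tends to zero.

If we start late enough and close enough to $\theta^*$, the estimates never leave the ball. They therefore converge to $\theta^*$. Since $\sum\gamma_I|\nabla l(\theta_s)|<\infty$ and $\sum\gamma_I=\infty$, we have $\nabla l(\theta^*)=0$.

*Case 2: $\varphi_j\to0$.* The cluster set is connected and consists of stationary points of $l_0$. By Lemma 1 it is a single point $\theta^*$.

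Suppose that $\nu^*>2-1/b$ and that $\lambda=\sigma^{*2}\partial_\varphi l(\theta^*)$ is not zero. Localizing again, we may assume $2-1/b<q'<q<\min(\nu_1,2)$.

By Scheffé's lemma, $\pi_{\theta_j}\to\pi_{\theta^*}$ in total variation. Apply Lemma 8 to a countable convergence-determining family. It shows that the empirical law of the $Z_j$ converges weakly to $\pi_{\theta^*}$. By Lemma 10 and (S2), the variables $X_j^2V_j'$ are uniformly integrable under empirical averaging. Hence $\bar x_j$ converges, and the variables
$$g_j=\sigma_j\langle(y_{t-1}-\bar x_j)u_t\rangle_j$$
satisfy
$$\frac1i\sum_{j\le i}g_j\to\lambda,\qquad\sum_{j\le i}|g_j|=O(i).\tag{14}$$
Here we used Lemma 2 and $\partial_\mu l(\theta^*)=0$.

By (1), $Y_j^2(\varphi_{j+1}-\varphi_j)=g_j$. So $A_j=Y_j^2\varphi_{j+1}$ satisfies
$$A_j=A_{j-1}+g_j+\zeta_j,\qquad\zeta_j=\varphi_j(Y_j^2-Y_{j-1}^2).$$
We show that the averages of $|\zeta_j|$ tend to zero. We have
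$$|\zeta_j|\le|\varphi_j|\langle(y_{t-1}-\bar x_{j-1})^2\rangle_j\le C|\varphi_j|X_j^2V_j'^{\,2}.$$
For fixed $R$, the terms with $V_j'\le R$ have vanishing average, because $\varphi_j\to0$. It remains to control the large values.

- If $b=1$, every row with a missing regressor has an observed response. So $|\varphi_jy_{t-1}|\le C(1+|u_t|)$ and $|\zeta_j|\le CX_j^2V_j'$, which is uniformly integrable.
- If $b\ge2$ and $|\varphi_j|\ge j^{-2/5}$, use $|\varphi|^bV\le w$ in each block. It gives $|\varphi|V^2\le V^{2-1/b}w^{1/b}\le W^{2-1/b}$. These terms are uniformly integrable by Lemma 10, because $q'>2-1/b$.
- If $b\ge2$, the remaining terms of an epoch sum to at most $Ck^{2(1+\epsilon)/q-2/5}\log k$. This is $o(k)$ for small $\epsilon$, because $q>3/2$.

Hence $A_j/j\to\lambda$, and $\varphi_j$ has the sign of $\lambda$ for large $j$. Then
$$\log\frac{\varphi_{j+1}}{\varphi_j}=-\log\Big(1-\frac{g_j}{A_j}\Big)\ge\frac{g_j}{A_j}.$$
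By (14) and summation by parts, the sum of the right side over $[k,2k)$ tends to $\log2$. This contradicts $\varphi_j\to0$. Therefore $\lambda=0$. ∎

## Appendix D. Proof for Theorem 2

Assume that $\partial_\varphi l(\theta^*)>0$. The other sign is treated by reversing the sign of $\varphi$ in the argument.

Choose $1<\nu_1<\nu^*<\nu_2<2-1/b$ and put $a=b(2-\nu_2)>1$. Fix $K$ large enough that a neighborhood of $\theta^*$ lies in $\mathcal K\cap\{\sigma\le K/2\}$ and that (S2) fails with probability at most $1/4$. We use Appendix B with the additional bound $\sigma_j\le K$.

*Step 1: a barrier.* Let $\mathcal B$ be a small closed ball around $\theta^*$ on which $\partial_\varphi l>0$. By Lemma 1, we may assume that $\theta^*$ is the only stationary point of $l_0$ in $\mathcal B\cap\{\varphi=0\}$ and is its strict maximizer there. Then $\theta^*$ is the strict maximizer of $l$ on $\mathcal B\cap\{\varphi\le0\}$. Thus, for some $\epsilon>0$,
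$$l\le l(\theta^*)-2\epsilon\quad\text{on }\partial\mathcal B\cap\{\varphi\le0\}.\tag{15}$$

*Step 2: a moment bound from below.* Let $\theta\in\mathcal B$ with $\varphi\ne0$, and take a longest block. Consider the event that $|\varphi|^{-b}\le u_1\le2|\varphi|^{-b}$, that $|u_t|\le1$ for $1<t<g$, and that $\tau_2\ge1$. On this event $u_g$ is bounded. Its $\pi_\theta$-probability is therefore at least $c|\varphi|^{b\nu}$. Hence, for a constant $c_0>0$,
$$\pi_\theta\big\{\langle y_{t-1}^2\rangle\ge c_0|\varphi|^{-2b}\big\}\ge c|\varphi|^{b\nu_2}.\tag{16}$$

*Step 3: reaching a suitable state.* For such $\theta$, the sufficient statistics are $\pi_\theta$-integrable, by Lemma 2. Put $\bar M=\pi_\theta\langle xx^\top\rangle$. Lemmas 2 and 4 and (16) give
$$\bar M\succeq cI,\qquad\bar M^{11}+|\bar M^{12}|\le C,\qquad\bar M^{22}\ge c|\varphi|^{-a}.$$
These constants depend only on a neighborhood of $\theta^*$, so we may assume that $K$ is large relative to them.

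Let $\theta^+$ be the M step computed from these expected statistics. Then $\beta^+-\beta=\sigma^2\bar M^{-1}\nabla_\beta l(\theta)$, and so $\varphi^+=\varphi+O(|\varphi|^a)$. As $\theta\to\theta^*$, the derivatives $\partial_\mu l,\partial_\sigma l,\partial_\nu l$ tend to zero. The formulas of the M step then give $\theta^+\to\theta^*$.

Fix $\theta$ with $\varphi<0$ so close to $\theta^*$ that $\theta^+$ is interior to $\mathcal B$, that $\varphi^+/\varphi\in(1/2,2)$, and that $l(\theta^+)>l(\theta^*)-\epsilon$.

Let $\delta\le1/3$ be valid in Lemmas 8 and 9, and put $\eta=\delta/(4b)$. For a small constant $c_1$, consider the conditions
$$\theta_k\in\mathcal B,\qquad\varphi_k\le-k^{-\eta},\qquad Y_{k-1}^2\ge c_1k|\varphi_k|^{-a}.\tag{17}$$
Suppose first that $Z_1,\dots,Z_{k_0-1}$ were independent with law $\pi_\theta$. By the law of large numbers, for every large $k_0$ there would be positive probability that (S0) and (17) hold at $k_0$, together with $|\bar x_{k_0-1}|\le C$ and $l(\theta_{k_0})>l(\theta^*)-\epsilon$. The actual samples have an almost everywhere positive joint density. So this event also has positive probability for the algorithm.

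*Step 4: remaining there.* Condition on such a state. For large $k_0$, with probability at least $1/2$, condition (S2) and the conclusions of Appendix B hold from $k_0$ onward, for as long as (S1) holds. We include Lemma 8 for the indicator in (16). On this event, Lemma 10 gives $|\bar x_j|\le C$.

We prove (17) by induction over the epochs. The $\varphi$-component of $P_s\nabla l$ is
$$\frac{s\sigma_s^2(\partial_\varphi l-\bar x_{s-1}\partial_\mu l)}{Y_{s-1}^2}=O(|\varphi_k|^a).$$
Lemma 9 and (12) give, for $k\le j\le2k$,
$$|\varphi_j-\varphi_k|\le C|\varphi_k|^a+Ck^{-\delta}\le C|\varphi_k|^a\le(1-2^{-\eta})|\varphi_k| .$$
The last inequality holds if $\mathcal B$ was chosen small enough, since $a>1$. Thus $\varphi_j$ stays negative, and $\varphi_{2k}\le-(2k)^{-\eta}$.

Lemma 9 also gives $l(\theta_j)\ge l(\theta_{k_0})-Ck_0^{-\delta}$. The steps are uniformly small, so (15) prevents an exit from $\mathcal B$. In particular, (S1) continues to hold.

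By (16) and Lemma 8, at least $ck|\varphi_k|^{b\nu_2}-k^{1-\delta}\ge c'k|\varphi_k|^{b\nu_2}$ steps of the epoch have $\langle y_{t-1}^2\rangle_j\ge c|\varphi_k|^{-2b}$. Hence
$$Y_{2k-1}^2\ge cM_{2k-1}^{22}\ge c''k|\varphi_{2k}|^{-a}.$$
The constant $c''$ depends neither on $c_1$ nor on the radius of $\mathcal B$. Choosing $c_1\le c''/2$ before choosing that radius closes the induction.

With positive probability, the estimates therefore remain in $\mathcal B$ forever. By Theorem 1(b) they converge. Since $\partial_\varphi l>0$ on $\mathcal B$, the limit has $\varphi=0$ and is stationary for $l_0$. It must be $\theta^*$. ∎

## References

[1] J. Liu, S. Kumar, and D. P. Palomar, "Parameter estimation of heavy-tailed AR model with missing data via stochastic EM," *IEEE Trans. Signal Process.*, vol. 67, no. 8, 2019; arXiv:1809.07203.

[2] B. Delyon, M. Lavielle, and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *Ann. Statist.*, vol. 27, 1999.

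[3] E. Kuhn and M. Lavielle, "Coupling a stochastic approximation version of EM with an MCMC procedure," *ESAIM Probab. Stat.*, vol. 8, 2004.

[4] R. Zhou, J. Liu, S. Kumar, and D. P. Palomar, "Student's $t$ VAR modeling with missing data via stochastic EM and Gibbs sampling," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] K. A. L. Valeriano, F. L. Schumacher, C. E. Galarza, and L. A. Matos, "Censored autoregressive regression models with Student-$t$ innovations," arXiv:2110.00224, 2021.

[6] C. Andrieu, E. Moulines, and P. Priouret, "Stability of stochastic approximation under verifiable conditions," *SIAM J. Control Optim.*, vol. 44, 2005.

[7] S. Allassonnière, E. Kuhn, and A. Trouvé, "Construction of Bayesian deformable models via a stochastic approximation algorithm: A convergence study," *Bernoulli*, vol. 16, 2010.

[8] S. Gruffaz, K. Kim, A. O. Durmus, and J. R. Gardner, "Stochastic approximation with biased MCMC for expectation maximization," in *Proc. AISTATS*, 2024.

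[9] J. T. Kent and D. E. Tyler, "Redescending $M$-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, 1991.

[10] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[11] G. O. Roberts and J. S. Rosenthal, "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *J. Appl. Probab.*, vol. 44, 2007.

[12] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[13] R. de la Cruz and N. Humeniy, "Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects," arXiv:2612.02663, 2026.

[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

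[15] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES, 1965.
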